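\documentclass[11pt,a4paper,oneside]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RS}{\mathit{RS}}
\newcommand{\At}{\mathit{At}}
\newcommand{\rs}{\operatorname{rs}}
\newcommand{\inp}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lend}{{\vdash}}
\newcommand{\rend}{{\dashv}}

\begin{document}

\title[Identities of rough sets defined by numerical attributes]{The identities of rough sets defined by thresholds on $n$ numerical attributes are decidable exactly when $n \leq 2$}
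\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the algebras of rough sets $(X_E,X^T)$, where $T$ is a tolerance compatible with an equivalence $E$, with their lattice operations and two negations. Their subalgebras are characterized by an explicit infinite list of identities, without any distributivity assumption. Our main result concerns information systems with a fixed number $n \geq 1$ of real-valued attributes, in which $E$ is equality of all values and $T$ is closeness within a threshold in every attribute. The identities valid in all such systems are decidable if and only if $n \leq 2$, and the quasi-identities are decidable if and only if $n = 1$. The same holds for finite systems. For each $n \geq 3$, the identities valid in all finite systems are not recursively enumerable, so they have no effective axiomatization.
\end{abstract}

\maketitle

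\section{Introduction}

In the rough set theory of Z.~Pawlak \cite{Pawl82}, a subset of a universe $U$ is known only through a lower and an upper approximation. For a binary relation $R$ on $U$, write $R(x) = \{y \mid x \, R \, y\}$. The two approximations of $X \subseteq U$ are
\[ X_R = \{x \mid R(x) \subseteq X\} \qquad \text{and} \qquad X^R = \{x \mid R(x) \cap X \neq \emptyset\}. \]
Pawlak took $R$ to be an equivalence. When objects are compared by measurements, it is natural to use also a \emph{tolerance}, that is, a reflexive and symmetric relation.

A basic task of the theory is to find the algebraic laws which rough sets obey. For equivalences they are the laws of regular double Stone algebras, by the work of S.~D.~Comer \cite{Com93}. J.~J\"arvinen and S.~Radeleczki \cite{JarRad18} showed that tolerances induced by irredundant coverings lead to regular pseudocomplemented Kleene algebras. Recent results in this direction can be found in \cite{DunOrl26,JarRad26}. The algebras represented in these works are distributive, and the relations are given abstractly.

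J\"arvinen, L.~Kov\'acs and Radeleczki \cite{JKR} proposed to use an equivalence $E$ and a tolerance $T$ together. They call $T$ \emph{$E$-compatible} if $E \circ T \subseteq T$, and they prove that in this case
\[ \RS(E,T) = \{ (X_E,X^T) \mid X \subseteq U \} \]
is a complete lattice under coordinatewise inclusion. It need not be distributive. It carries two negations,
\[ (A,B)^+ = (A^c,(A^c)^T) \qquad \text{and} \qquad (A,B)^* = (B^c,(B^c)^T), \]
where $^c$ denotes the complement. These are the rough sets of the objects which are ``not certainly in $X$'' and ``certainly not in $X$''. Under additional assumptions on $E$ and $T$ they make $\RS(E,T)$ a regular double $p$-algebra \cite[Section~4]{JKR}, but they are defined for every compatible pair. We always regard $\RS(E,T)$ as an algebra with the operations $\vee,\wedge,{}^*,{}^+,0,1$. An \emph{identity} is an equation between terms in these operations. A \emph{quasi-identity} states that finitely many such equations imply another one.

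One of the motivating examples of \cite{JKR} is a table of numerical data. A \emph{numerical information system} consists of a set $U$ of objects, a set $\At$ of attributes $a \colon U \to \R$, and a threshold $\varepsilon_a \geq 0$ for each attribute. It determines the compatible pair
\begin{align*}
E = \mathrm{ind}(\At) &= \{ (x,y) \mid a(x) = a(y) \text{ for all } a \in \At \}, \\
T = \mathrm{sim}(\At) &= \{ (x,y) \mid |a(x) - a(y)| \leq \varepsilon_a \text{ for all } a \in \At \}.
\end{align*}
We speak of an \emph{$n$-attribute system} if $|\At| = n$, and of a \emph{finite} system if $U$ and $\At$ are finite. A law is \emph{valid} in a system if it holds in the algebra $\RS(E,T)$ of that system.

In this paper we ask which laws are valid. We first axiomatize the algebras embeddable in some $\RS(E,T)$. These axioms also yield exactly the laws of finite numerical systems, as long as the number of attributes is not restricted. Our main result is that for any fixed number $n \geq 3$ of attributes there is no such description: the identities valid in all finite $n$-attribute systems are not recursively enumerable. We also locate the border of decidability exactly. Each entry of Table~\ref{Table:Main} holds both for all systems of the given kind and for the finite ones.

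\begin{table}[h]
\centering
\begin{tabular}{l|ll}
Number of attributes & Valid identities & Valid quasi-identities \\ \hline
$n = 1$ & decidable & decidable \\
$n = 2$ & decidable & undecidable \\
any fixed $n \geq 3$ & undecidable & undecidable \\
unrestricted & decidable & decidable \\ \hline
\end{tabular}
\medskip
\caption{The laws of rough sets of numerical information systems}
\label{Table:Main}
\end{table}

The closest earlier work on these decision problems comes from logic. After scaling, $T$ is the relation ``distance at most $1$'' of the maximum norm on a subset of $\R^n$. Undecidability results for the Euclidean plane were obtained from tilings in \cite{KWSSZ03,WolZak05}, for languages with several distance operators and quantification over the whole space. Logics of Euclidean spaces with a single distance operator were studied by G.~Agnew et al.\ \cite{AGHSW25}, who separated the dimensions by a packing argument. J.~Harding and I.~Shapirovsky \cite{HarSha26} note that no complete axiomatizations of those logics are known. We use the ideas of tiling and packing as well, but for the maximum norm and for arbitrary, in particular finite, sets of points.

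Our positive results for one and two attributes are reductions to known theorems on metric temporal logic \cite{HirRab05,LWW07} and on two-variable logic with two linear orders \cite{SchZeu12,TorZeu22}. E.~Kiero\'nski \cite{Kie11} proved that two-variable logic with three linear orders is undecidable. This does not give our result for three attributes. An identity has no access to the orders of the attributes, or to any single attribute. It sees only the relations $E$ and $T$, and only a bounded number of $T$-steps from a given object. The main work is to recover enough geometry from this information.

The axioms are given in Section~\ref{Sec:Axioms}, and the decidable cases are treated in Section~\ref{Sec:Decidable}. In Section~\ref{Sec:Two} we encode computations by tiles and deal with quasi-identities for two attributes. Section~\ref{Sec:Three} contains the main theorem. We close with some remarks.

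\section{Axioms for rough sets of compatible pairs} \label{Sec:Axioms}

Let $T$ be an $E$-compatible tolerance on $U$, and write $\rs(X) = (X_E,X^T)$. A union of $E$-classes is called \emph{$E$-definable}. By \cite[Sections 1 and 2]{JKR}, the sets $X^T$ and $X_T$ are $E$-definable, and
\[ (X^E)^T = X^T, \qquad (X_T)^T \subseteq X \subseteq (X^T)_T, \qquad ((X^T)_T)^T = X^T. \]
Clearly also $(X^T)^c = (X^c)_T$. It follows that for $(A,B) \in \RS(E,T)$,
\[ (A,B)^+ = \rs(A^c), \quad (A,B)^* = \rs(B^c), \quad (A,B)^{++} = \rs(A), \quad (A,B)^{**} = (B_T,B). \]

A set with a tolerance is a \emph{tolerance space}. By compatibility, $T$ induces a tolerance on $V = U/E$, which we also denote by $T$. We call $(V,T)$ the \emph{quotient space}, and we identify the $E$-definable sets with the subsets of $V$. Let $D \subseteq V$ be the set of classes with more than one element.

\begin{lemma} \label{Lem:Quotient}
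We have $\RS(E,T) = \{ (Y,(Y \cup (D \cap Z))^T) \mid Y,Z \subseteq V \}$, and
\begin{align*}
(A,B) \vee (A',B') &= (A \cup A', B \cup B'), \\
(A,B) \wedge (A',B') &= \big( A \cap A', \big( (A \cap A') \cup (D \cap B_T \cap B'_T) \big)^T \big).
\end{align*}
\end{lemma}

\begin{proof}
The pair $\rs(X)$ is obtained from $Y = X_E$ and $Z = X^E$, because $X^E \setminus X_E \subseteq D$. Conversely, given $Y$ and $Z$, let $X$ consist of the classes in $Y$ and of one element from each class in $(D \cap Z) \setminus Y$. The two formulas are the binary case of \cite[Theorem~3.1]{JKR}.
\end{proof}

Thus the algebra depends only on $(V,T,D)$. Every tolerance space with a distinguished subset $D$ arises in this way: replace each point of $D$ by two $E$-related copies.

\begin{definition} \label{Def:Axioms}
Let $\mathcal{V}$ be the class of bounded lattices with unary operations $^*$ and $^+$ which satisfy the following conditions.
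\begin{enumerate}[({R}1)]
\item $x \vee y = 1$ if and only if $x^+ \leq y$.
\item $x \leq y^*$ if and only if $y \leq x^*$; moreover $x \wedge x^* = 0$.
\item $x^{*++} = x^*$.
\item $x \wedge x^+ \wedge y^{**} \leq y$.
\item For each $k \geq 1$: if $x^{**} \leq y_1 \vee \dots \vee y_k$, then $x = (x \wedge y_1) \vee \dots \vee (x \wedge y_k)$.
\end{enumerate}
\end{definition}

We use the dual of the Glivenko--Frink theorem \cite{Frink62}. If a bounded lattice $L$ satisfies (R1), then $S = \{x^+ \mid x \in L\}$ is a Boolean algebra with the order and the joins of $L$ and with the complement $^+$. The map $x \mapsto x^{++}$ is a homomorphism of bounded lattices from $L$ onto $S$. It fixes $S$ pointwise, and $x^{++} \leq x$. By (R3), every $x^*$ lies in $S$. Condition (R2) gives $x \leq x^{**}$, $x^{***} = x^*$, $(x \vee y)^* = x^* \wedge y^*$, $0^* = 1$ and $1^* = 0$.

The class $\mathcal{V}$ is a variety. Indeed, (R1) is expressed by $x \vee (x \vee y)^+ = x \vee y^+$, $0^+ = 1$ and $1^+ = 0$, and the first part of (R2) by $x \leq x^{**}$ and $(x \vee y)^* \leq x^*$. The scheme (R5) can be replaced by
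\begin{equation} \label{Eq:Scheme}
x \leq (x \wedge y_1) \vee \dots \vee (x \wedge y_k) \vee (x^{**} \wedge y^+)^{++}, \qquad \text{where } y = y_1 \vee \dots \vee y_k .
\end{equation}
If $x^{**} \leq y$, the last joinand is $0$, so \eqref{Eq:Scheme} implies (R5). Conversely, $x^{**} \leq y^{++} \vee (x^{**} \wedge y^+)^{++}$ holds in $S$, so (R5) for $k+1$ implies \eqref{Eq:Scheme}.

In the next proof, the tolerance space is the usual ultrafilter frame of modal logic \cite[Chapter~5]{BRV}. The essential point is the choice of $D$.

\begin{theorem} \label{Thm:Representation}
An algebra belongs to $\mathcal{V}$ if and only if it can be embedded in $\RS(E,T)$ for some equivalence $E$ and some $E$-compatible tolerance $T$.
\end{theorem}

\begin{proof}
We first check the axioms in $\RS(E,T)$. Let $x = \rs(X) = (A,B)$ and $y = \rs(Y) = (A',B')$. Both sides of (R1) say that $A^c \subseteq A'$. If $X \cap Y^T = \emptyset$, then $x \leq \rs((Y^T)^c) = y^*$. If $x \leq y^*$, then $X^T \subseteq ((Y^c)_T)^T \subseteq Y^c$. Hence $x \leq y^*$ means that no element of $X$ is $T$-related to an element of $Y$, which is a symmetric condition. Also, $\rs(Z) \leq x \wedge x^*$ gives $Z \subseteq X^T$ and $Z \cap X^T = \emptyset$. This proves (R2), and (R3) is clear. The left side of (R4) has an empty first component, and its second component is included in $B'$.

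For (R5), note that $x$ is the join of the elements $\rs(X \cap K)$, where $K$ ranges over the $E$-classes meeting $X$. Each such $K$ is included in $B_T$. If $x^{**} \leq y_1 \vee \dots \vee y_k$, then $K$ is included in the first component of some $y_i$, and so $\rs(X \cap K) \leq x \wedge y_i$.

Conversely, let $L \in \mathcal{V}$. Let $V$ consist of the sets $\{x \in L \mid x^{++} \in \mathfrak{u}\}$, where $\mathfrak{u}$ is an ultrafilter of $S$. Each $p \in V$ is a prime filter of $L$ containing exactly one of $x$ and $x^+$, for every $x$. Put $|x| = \{p \in V \mid x \in p\}$. For $q \in V$, the set $I_q = \{x \mid x^* \in q\}$ is an ideal of $L$. Define
\[ p \, T \, q \iff p \cap I_q = \emptyset, \qquad
D = \{p \in V \mid x^{**}, y^{**} \in p \text{ implies } (x \wedge y)^{**} \in p \}. \]
The relation $T$ is reflexive because $x \wedge x^* = 0$, and symmetric because $x \leq x^{**}$. By definition, $|x|^T \subseteq |x^*|^c$ for all $x$. If $a \in S$ and $a \notin I_q$, then some ultrafilter of $S$ contains $a$ and avoids $I_q \cap S$. The corresponding $p$ avoids $I_q$. Therefore
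\begin{equation} \label{Eq:Skeleton}
|a|^T = |a^*|^c \qquad \text{for all } a \in S.
\end{equation}
We claim that
\begin{equation} \label{Eq:Key}
\big( |x| \cup (D \cap |x^{**}|) \big)^T = |x^*|^c \qquad \text{for all } x \in L.
\end{equation}
The left side is included in $|x^{**}|^T = |x^*|^c$. For the converse, let $x \notin I_q$ and put $d = x \wedge x^+$. Since $x^{++} \vee x^+ = 1$, (R5) gives $x = x^{++} \vee d$. If $x^{++} \notin I_q$, then $q \in |x|^T$ by \eqref{Eq:Skeleton}. So assume $d \notin I_q$, and let $F$ be maximal among the filters of $L$ which contain $d$ and avoid $I_q$.

Suppose that $f^{**} \leq a_1 \vee \dots \vee a_k$ with $f \in F$ and $a_i \in S \setminus F$. By maximality, there is $g \in F$ such that $g \leq f$ and $g \wedge a_i \in I_q$ for all $i$. Then (R5) gives $g \in I_q$, a contradiction. Hence the down-directed set $\{f^{**} \mid f \in F\}$ avoids the ideal of $S$ generated by $S \setminus F$. It therefore extends to an ultrafilter of $S$ which is included in $F$. The corresponding $p \in V$ satisfies $p \subseteq F$, and so $p \, T \, q$.

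If $y \in F$, then $y^{**} \in p$. If $y^{**} \in p$, then $d \wedge y^{**} \in F$, and (R4) gives $y \in F$. Thus $\{y \mid y^{**} \in p\}$ is the filter $F$. It follows that $p \in D \cap |x^{**}|$, and \eqref{Eq:Key} is proved.

By \eqref{Eq:Key} and Lemma~\ref{Lem:Quotient}, $h(x) = (|x|,|x^*|^c)$ belongs to the rough set algebra determined by $(V,T,D)$. The map $h$ clearly preserves $0$, $1$ and joins. It preserves $^+$ and $^*$ by \eqref{Eq:Skeleton}, applied to $a = x^+$ and $a = x^*$. Again by \eqref{Eq:Skeleton}, $(|x^*|^c)_T = |x^{**}|$. Since $D \cap |x^{**}| \cap |y^{**}| = D \cap |(x \wedge y)^{**}|$, Lemma~\ref{Lem:Quotient} and \eqref{Eq:Key} show that $h$ preserves meets.

Finally, let $h(x) \leq h(y)$. Ultrafilters separate the elements of $S$, so $x^{++} \leq y$ and $y^* \leq x^*$. The latter means $x \leq y^{**}$, and (R4) gives $x \wedge x^+ \leq y$. Hence $x = x^{++} \vee (x \wedge x^+) \leq y$, and $h$ is injective.
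\end{proof}

\begin{lemma} \label{Lem:AllPairs}
Every compatible pair $(E,T)$ on $U$ is determined by a numerical information system, which can be chosen finite if $U$ is finite.
\end{lemma}

\begin{proof}
For each $(x,y) \notin E$ take an attribute with threshold $1$. It is $0$ on the class of $x$, it is $2$ on the class of $y$ in case $(x,y) \notin T$, and it is $1$ everywhere else. Then $\mathrm{ind}(\At) = E$, and compatibility gives $\mathrm{sim}(\At) = T$.
\end{proof}

\section{Decidable cases} \label{Sec:Decidable}

A \emph{set term} is built from variables and $\emptyset$ by the Boolean operations and $X \mapsto X^T$. In other words, it is a formula of basic modal logic. It is evaluated in a tolerance space by assigning subsets to the variables. A term $t$ is \emph{satisfiable} in the space if some assignment gives $t \neq \emptyset$. A pair $(s,t)$ is \emph{satisfiable} if some assignment gives $s = \emptyset$ and $t \neq \emptyset$.

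Let us say that a law \emph{fails over} a tolerance space if it fails in some $\RS(E,T)$ with this quotient space.

\begin{lemma} \label{Lem:Translation}
There are computable translations, in both directions, between identities and set terms such that an identity fails over a tolerance space if and only if the corresponding term is satisfiable in that space. The same holds for quasi-identities and pairs of set terms.
\end{lemma}

\begin{proof}
Treat $D$ as a variable, and replace each algebra variable $x_i$ by $(Y_i,(Y_i \cup (D \cap Z_i))^T)$. By Lemma~\ref{Lem:Quotient}, both components of every algebra term become set terms. An equation holds exactly when the union of the symmetric differences of the corresponding components is empty. For a quasi-identity, let $s$ be the union of the terms so obtained from the premises, and let $t$ be the term obtained from the conclusion.

Conversely, write a set term $t$ using only $\emptyset$, $\cup$, $^c$ and $^T$. Replace these by $0$, $\vee$, $^+$ and $^{*+}$, and replace each variable $X_i$ by $x_i^{++}$. By induction, the resulting term $\hat t$ takes the value $\rs(t(A_1,A_2,\dots))$ at $x_i = (A_i,B_i)$. So $t$ corresponds to the identity $\hat t = 0$, and $(s,t)$ to the quasi-identity $\hat s = 0 \Rightarrow \hat t = 0$.
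\end{proof}

We write $u[k]$ for the $k$th coordinate of $u \in \R^n$ and $\|u\|$ for the maximum norm. Every $V \subseteq \R^n$ is a tolerance space with
\[ u \, T \, v \iff \|u - v\| \leq 1. \]
Up to isomorphism, these are the quotient spaces of the $n$-attribute systems with positive thresholds. Zero thresholds give no new satisfiable terms or pairs. Indeed, by the L\"owenheim--Skolem theorem we may pass to a countable subspace, and there the values of an attribute with threshold $0$ can be renamed as even integers, with threshold $1$. Consequently, the laws of $n$-attribute systems correspond to satisfiability in subsets of $\R^n$, and the laws of the finite ones to satisfiability in finite subsets of $\R^n$.

\begin{proposition} \label{Prop:Unrestricted}
A quasi-identity holds in $\mathcal{V}$ if and only if it is valid in all finite numerical information systems. The set of these quasi-identities is decidable.
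\end{proposition}

\begin{proof}
We use filtration \cite[Section~2.3]{BRV}. Suppose that a pair $(s,t)$ with $m$ subterms is satisfied in a tolerance space. Identify the points which belong to the values of the same subterms, and relate two classes if they contain related points. We get a tolerance space with at most $2^m$ points. By induction, the value of each subterm in it is the image of the original value. So $(s,t)$ is satisfied in a space of computably bounded size. Now apply Theorem~\ref{Thm:Representation} and Lemmas \ref{Lem:AllPairs} and~\ref{Lem:Translation}.
\end{proof}

\begin{proposition} \label{Prop:One}
The quasi-identities valid in all $1$-attribute systems are decidable, and so are those valid in all finite $1$-attribute systems.
\end{proposition}

\begin{proof}
Consider the temporal logic with the strict operators ``until'' and ``since'' and with the operators ``at some moment at most one unit later'' and ``at some moment at most one unit earlier''. Its satisfiability problem over $\R$, with arbitrary subsets as values of the variables, is decidable \cite{LWW07}; see also \cite{HirRab05}.

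Represent $V \subseteq \R$ by a new variable. Read $X^T$ as ``$V$ and $X$ hold together at some moment at distance at most $1$''. The pair $(s,t)$ is expressed by ``$V \wedge s$ holds nowhere and $V \wedge t$ holds somewhere''. Finiteness of $V$ can be expressed as well: $V$ is false from some moment on and up to some moment, and at every moment both $(\neg V) \text{ until } \top$ and $(\neg V) \text{ since } \top$ hold. This says that $V$ is bounded and has no accumulation point.
\end{proof}

\begin{lemma} \label{Lem:Orders}
From $n$ and a set term $t$ one can compute a first-order sentence $\varphi$ with two variables, unary predicates, and symbols $<_1,\dots,<_n$ interpreted as linear orders, with the following property. The term $t$ is satisfiable in a subset of\/ $\R^n$ if and only if $\varphi$ has a model, and in a finite subset if and only if $\varphi$ has a finite model.
\end{lemma}

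\begin{proof}
Let $d$ be the nesting depth of $^T$ in $t$. Whether a point belongs to the value of $t$ depends only on the points at distance at most $d$ from it. So it suffices to consider sets $V \subseteq [0,2d+1)^n$. Take a unary predicate for each vector in $\{0,\dots,2d\}^n$. The sentence $\varphi$ will say that every element $x$ satisfies exactly one of them, whose vector we denote by $c(x)$. Let $\tau(x,y)$ be the quantifier-free formula which says that for each $k$, one of the following holds:
\[ c(x)[k] = c(y)[k]; \qquad c(y)[k] = c(x)[k] + 1 \text{ and } y <_k x; \qquad c(x)[k] = c(y)[k] + 1 \text{ and } x <_k y. \]
Treat the variables of $t$ as unary predicates, and translate $x \in X^T$ as $\exists y \, (\tau(x,y) \wedge y \in X)$, using $x$ and $y$ alternately. The sentence $\varphi$ also says that some element belongs to $t$.

Given $V$, let $c(u)$ be the vector of integer parts of $u$. Let $<_k$ order $V$ by the fractional part of $u[k]$. In case of a tie the larger integer part comes first, and the remaining ties are broken arbitrarily. Then $\tau$ defines $T$. Conversely, a model of $\varphi$ may be assumed to be at most countable. Choose embeddings $f_k$ of its orders $<_k$ in the interval $(0,1)$. The injective map $x \mapsto c(x) + (f_1(x),\dots,f_n(x))$ turns $\tau$ into $T$.
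\end{proof}

\begin{theorem} \label{Thm:TwoDecidable}
The identities valid in all $2$-attribute systems are decidable, and so are those valid in all finite $2$-attribute systems.
\end{theorem}

\begin{proof}
For two-variable sentences with unary predicates and two linear orders, satisfiability is decidable by \cite[Corollary~1.3]{TorZeu22}, and finite satisfiability is decidable by \cite{SchZeu12}. Apply Lemmas \ref{Lem:Translation} and~\ref{Lem:Orders}.
\end{proof}

\begin{remark} \label{Rem:Symbolic}
Two other tolerances on information systems are considered in \cite{JKR}: weak indistinguishability and graded similarity. They relate the objects which agree on at least one, or on at least $k$, of the $n$ attributes. For these tolerances the valid quasi-identities are decidable for all $n$ and $k$, and they are the same for finite and for arbitrary systems. Indeed, regard the quotient space as an $n$-ary relation $V$. Then $\bar x \in X^T$ is a disjunction of formulas $\exists \bar y \, (V(\bar z) \wedge X(\bar z))$, where $\bar z$ arises from $\bar x$ by replacing $n-k$ entries by $\bar y$. So satisfiability of a pair is expressed in the guarded fragment, which is decidable and has the finite model property \cite{Gra99}.
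\end{remark}

\section{Rows of tiles and systems with two attributes} \label{Sec:Two}

By a \emph{machine} we mean a deterministic Turing machine whose tape is infinite to the right. It starts on the first square of a blank tape and never tries to leave the tape. It has an accepting and a rejecting state, in which it stays without changing anything, and it enters the accepting state only on the first square. The machines which accept and those which reject are \emph{recursively inseparable}: no decidable set contains all of the former and none of the latter; see \cite[Section~7.7]{Rogers}.

Fix a machine $\mathcal{M}$. Let $\Delta$ consist of the tape symbols and of the \emph{heads}, which are the pairs of a state and a tape symbol. Let $\square$ be the blank and $\iota$ the initial head. A \emph{line} is a finite word $\lend a_1 \cdots a_k \rend$ with $k \geq 1$, or an infinite word $\lend a_1 a_2 \cdots$, where all $a_j \in \Delta$. A line \emph{describes} a configuration if it lists an initial part of the tape which includes the head and beyond which the tape is blank.

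The \emph{context} of a position in a line is the triple $(a,b,c)$ of the preceding letter, the letter itself and the following letter. A missing letter is written $\bullet$. From $\mathcal{M}$ we obtain the usual local rule $\delta$ on contexts. It satisfies $\delta(a,b,c) = b$ for $b \in \{\lend,\rend\}$, and $\delta(a,b,c) \in \Delta$ otherwise. If a line describes a configuration of the computation and its head is not followed by $\rend$, then applying $\delta$ at every position gives a line describing the next configuration.

A \emph{tile} consists of a \emph{kind}, a context $(a,b,c)$ and a \emph{residue} $\rho \in \Z_3$. The kinds and their permitted contexts are as follows.
\begin{itemize}
\item \emph{Initial}: the contexts occurring in $\lend \iota \square \square \square \rend$.
\item \emph{Middle}: all contexts, except those in which $b$ is a rejecting head, and those in which $b$ is a head and $c = \rend$.
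\item \emph{Final}: all contexts, except those in which $b = \lend$ and $c$ is not an accepting head.
\end{itemize}
A tile is a \emph{left end} if $b = \lend$ and a \emph{right end} if $b = \rend$. We write $\theta \to \psi$ if the tiles $\theta$ and $\psi$ have the same kind, contexts of the form $(a,b,c)$ and $(b,c,d)$, and residues $\rho$ and $\rho + 1$. No tile follows a right end.

A \emph{row} is a sequence $\theta_0 \to \theta_1 \to \cdots$ which starts with a left end of residue $0$, and which is infinite or stops at a right end. Its tiles have a common kind, and their middle letters $b$ form a line. All initial rows start with the same tile, which we denote by $\theta_{\mathrm s}$.

Let $\Gamma = (\Delta \cup \{\lend,\rend\}) \times \Z_3$. For a middle or final tile, put $\inp(\theta) = (b,\rho)$. Put $\out(\theta) = (b,\rho)$ for an initial tile, and $\out(\theta) = (\delta(a,b,c),\rho)$ for a middle tile. In the other cases these maps are undefined. They are applied to rows tile by tile.

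\begin{lemma} \label{Lem:Rows}
\begin{enumerate}[\rm (a)]
\item If $\mathcal{M}$ accepts, there are finite rows $R_0,\dots,R_m$ such that $R_0$ is initial, $R_m$ is final, the others are middle rows, and $\out(R_i) = \inp(R_{i+1})$ for all $i < m$.
\item Suppose that a set of rows contains an initial row, and that for each of its non-final rows $R$ it contains a row $R'$ with $\inp(R') = \out(R)$. Then $\mathcal{M}$ does not reject.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Describe the configurations of the accepting computation by lines of one sufficiently large length. Let $R_0$ be the initial row on the first of them, and let $R_1,\dots,R_m$ be rows on the successive lines, starting again with the first.

(b) Assume that $\mathcal{M}$ rejects, and let $R_0$ be an initial row in the set. The letters of $\out(R_0)$ describe the configuration at time $0$. Suppose that those of $\out(R_i)$ describe the configuration at time $i$, and choose $R_{i+1}$ in the set with $\inp(R_{i+1}) = \out(R_i)$. This row is not final, since $\mathcal{M}$ never accepts. So it is a middle row. Hence the configuration at time $i$ is not rejecting, its head is not followed by $\rend$, and $\out(R_{i+1})$ describes the configuration at time $i+1$. By induction, no configuration is rejecting, a contradiction.
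\end{proof}

We write $X^{(k)}$ for the result of applying $^T$ to $X$ $k$ times. A \emph{condition} is an inclusion $s_1 \subseteq s_2$ between set terms, and an equation $s_1 = \emptyset$ is read as $s_1 \subseteq \emptyset$. The \emph{error term} of a finite list of conditions is the union of the corresponding terms $s_1 \setminus s_2$. The conditions \emph{hold at} a point if the point is not in the error term.

\begin{theorem} \label{Thm:TwoUndecidable}
The quasi-identities valid in all $2$-attribute systems are undecidable, and so are those valid in all finite $2$-attribute systems.
\end{theorem}

\begin{proof}
Take variables $O$, $M_g$ for $g \in \Z_{12}^2$, and $A_\theta$ for each tile $\theta$. Let $s$ be the error term of the following conditions.
\begin{enumerate}[({G}1)]
\item $O \subseteq M_g^{(6)}$, and $M_g \cap M_h^T = \emptyset$ for $g \neq h$.
\item $A_\theta \subseteq O^T \cap \bigcup_g M_g$, and $A_\theta \cap A_\psi^T = \emptyset$ for $\theta \neq \psi$.
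\item $A_\theta \cap M_g \subseteq \big( M_{g+(1,0)} \cap \bigcup_{\theta \to \psi} A_\psi \big)^{(2)}$, unless $\theta$ is a right end.
\item $A_\theta \cap M_g \subseteq \big( M_{g+(0,1)} \cap \bigcup_{\inp(\psi) = \out(\theta)} A_\psi \big)^{(2)}$, unless $\theta$ is final.
\end{enumerate}
We show that the pair $(s,A_{\theta_{\mathrm s}})$ is satisfiable in a finite subset of $\R^2$ if $\mathcal{M}$ accepts, and in no subset of $\R^2$ if $\mathcal{M}$ rejects. The theorem then follows from Lemma~\ref{Lem:Translation} and recursive inseparability.

Suppose that $\mathcal{M}$ accepts, and take the rows of Lemma~\ref{Lem:Rows}(a). Let $V$ be the part of $\frac{1}{200}\Z^2$ in a large square. Let $M_g$ consist of the points $1.01z$ of $V$ with $z \in \Z^2$ and $z \equiv g \pmod{12}$. If $\theta$ is the tile at position $j$ of $R_i$, put $1.01(j,i)$ in $A_\theta$ and $1.01(j+\frac12,i+\frac12)$ in $O$. Two points of $V$ are joined by $k$ steps of $T$ exactly when their distance is at most $k$. Since $1.01 \cdot 5.5 < 6$, all conditions hold.

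Conversely, let the pair be satisfied in some $V \subseteq \R^2$. We claim that if $u \in A_\theta$, then any two points of the same $M_g$ at distance at most $5$ from $u$ are $T$-related. Choose $o \in O$ with $o \, T \, u$, and partition the closed ball of radius $6$ around $o$ into $144$ unit squares. By (G1), the ball meets all $144$ sets $M_h$, and each square meets at most one of them. Hence each $M_h$ meets exactly one square, and the claim follows.

Call a row $\theta_0 \theta_1 \cdots$ \emph{drawn} if there are $g$ and points $u_j \in A_{\theta_j} \cap M_{g+(j,0)}$ with $\|u_j - u_{j+1}\| \leq 3$. Starting in $A_{\theta_{\mathrm s}}$ and using (G2) and (G3), we get a drawn initial row. Let a non-final row be drawn as above. By (G4), there are tiles $\psi_j$ and points $v_j \in A_{\psi_j} \cap M_{g+(j,1)}$ with $\inp(\psi_j) = \out(\theta_j)$ and $\|u_j - v_j\| \leq 2$.

If $j$ is not the last position, then $\psi_j$ is not a right end. So (G3) gives $\psi$ and $w \in A_\psi \cap M_{g+(j+1,1)}$ with $\psi_j \to \psi$ and $\|v_j - w\| \leq 2$. Both $w$ and $v_{j+1}$ are at distance at most $5$ from $u_j$, and hence $w \, T \, v_{j+1}$. Therefore $\psi = \psi_{j+1}$ by (G2), and $\|v_j - v_{j+1}\| \leq 3$. Thus $\psi_0 \psi_1 \cdots$ is a drawn row. By Lemma~\ref{Lem:Rows}(b), $\mathcal{M}$ does not reject.
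\end{proof}

\section{Systems with three or more attributes} \label{Sec:Three}

In the last proof, a long computation occupies a large part of the plane. An identity sees only a bounded region, so we now have to place computations of any length in a region of fixed size. We put them in three unit cubes. The rows lie in the first cube, and a trip through the other two cubes and back leads from each row to the next.

Fix $n \geq 3$. Let $e_1,\dots,e_n$ be the unit vectors, and let $\one = (1,\dots,1)$.

\subsection{Locating three cubes}

We first show that a set term can force three sets $Q_1,Q_2,Q_3$ into unit cubes in a prescribed relative position. Put
\[ J = \{0,\dots,7\}^n, \qquad G = \{0,\dots,15\}^n, \qquad G_c = 2c + \{0,1\}^n \quad (c \in J). \]
For $a \in \Z^n$, let $N(a) = a + \{-1,0,1\}^n$. Let $c_i = 3 \cdot \one + e_i$ for $i = 1,2,3$. We take variables $M_g$ for $g \in G$ and consider the following conditions.
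\begin{enumerate}[({P}1)]
\item $M_g \cap M_h^T = \emptyset$ whenever $\|g - h\| > 1$.
\item $Q_i \subseteq \bigcup_{g \in G_c} M_g^T$ for $i = 1,2,3$ and every $c \in N(c_i)$.
\end{enumerate}

\begin{lemma} \label{Lem:Cubes}
Let $V \subseteq \R^n$, and let $o \in V$ belong to all the sets $M_g^{(4)}$ and $Q_i^T$. Suppose that {\rm (P1)} and {\rm (P2)} hold at all points of $\{o\}^{(5)}$. Write $V_k = \{u \in V \mid \|u - o\| \leq k\}$. Then:
\begin{enumerate}[\rm (a)]
\item $V_4 \subseteq \{o\}^{(5)}$;
\item $Q_i \cap V_3 \subseteq V_2$ for $i = 1,2,3$;
\item there is an isometry of\/ $\R^n$ which maps $Q_i \cap V_3$ into $e_i + [0,1]^n$ for $i = 1,2,3$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $o = 4 \cdot \one$. Cut $[0,8]$ into the intervals $[0,1),\dots,[6,7),[7,8]$. Their products partition $[0,8]^n$ into cells $K_a \subseteq a + [0,1]^n$, where $a \in J$. Any two points of $V$ in one cell are $T$-related.

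For each $g \in G$, choose $m_g \in M_g \cap \{o\}^{(4)}$. It lies in some cell. By (P1), each set $F_a = \{g \mid m_g \in K_a\}$ has diameter at most $1$, so it is included in a set $b + \{0,1\}^n$ with $b \in \Z^n$. The sets $F_a$ partition $G$, and $|G| = 2^n |J|$. Hence each $F_a$ is equal to such a set $b + \{0,1\}^n$. Every line of $G$ parallel to a coordinate axis is thus partitioned into pairs of consecutive points, and these must be $\{0,1\},\dots,\{14,15\}$. So all coordinates of $b$ are even. Consequently, there is a permutation $\sigma$ of $J$ such that $F_{\sigma(c)} = G_c$ for all $c$. In particular, every cell contains some $m_g$, which proves (a).

Let $v \in M_h \cap K_{\sigma(c)}$. Then $v$ is $T$-related to $m_{2c}$ and to $m_{2c+\one}$, and (P1) forces $h \in G_c$. This shows that
\begin{equation} \label{Eq:Markers}
M_g \cap V_4 \subseteq K_{\sigma(c)} \qquad \text{for all } c \in J \text{ and } g \in G_c.
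\end{equation}

Now let $u \in Q_i \cap V_3$, say $u \in K_a$. The points $T$-related to $u$ lie in $V_4$, in cells whose indices belong to $N(a)$. By (P2) and \eqref{Eq:Markers}, $\sigma(N(c_i)) \subseteq N(a)$. Both sets have $3^n$ elements, so they are equal. Therefore $a$ does not depend on $u$, and we denote it by $a_i$. Since $Q_i$ meets $V_1$, we have $a_i \in \{3,4,5\}^n$. Thus $K_{a_i} \subseteq [3,6]^n$, which proves (b).

For $i \neq j$, the injectivity of $\sigma$ gives
\[ \prod_{k=1}^n \max \big( 0, \, 3 - |a_i[k] - a_j[k]| \big) = |N(a_i) \cap N(a_j)| = |N(c_i) \cap N(c_j)| = 4 \cdot 3^{n-2}. \]
Hence $a_i$ and $a_j$ differ in exactly two coordinates, and by $1$ in each. So in every coordinate, either $a_1,a_2,a_3$ agree, or one of them differs by $1$ from the common value of the other two. Let $\nu_i$ be the number of coordinates in which $a_i$ is the exceptional one. Then $\nu_i + \nu_j = 2$ for all $i \neq j$, and so $\nu_1 = \nu_2 = \nu_3 = 1$. A permutation of the coordinates, reflections of some coordinates and a translation now take the three cubes $a_i + [0,1]^n$ to the cubes $e_i + [0,1]^n$.
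\end{proof}

For cubes in this position, $T$ carries information about the order of the coordinates.

\begin{lemma} \label{Lem:Edges}
Let $i \neq j$, let $u,u' \in e_i + [0,1]^n$, and let $v,v' \in e_j + [0,1]^n$. Suppose that $u \, T \, v$ and $u' \, T \, v'$, but neither $u \, T \, v'$ nor $u' \, T \, v$. Then $u[i] \neq u'[i]$, $v[j] \neq v'[j]$, and
\[ u[i] < u'[i] \iff v[j] < v'[j]. \]
\end{lemma}

\begin{proof}
For any points $x \in e_i + [0,1]^n$ and $y \in e_j + [0,1]^n$,
\begin{equation} \label{Eq:Adjacent}
x \, T \, y \iff x[i] \leq y[i] + 1 \ \text{ and } \ y[j] \leq x[j] + 1.
\end{equation}
By symmetry, assume $u[i] \leq u'[i]$. Then $u[i] \leq v'[i] + 1$. As $u$ and $v'$ are not related, $v'[j] > u[j] + 1 \geq v[j]$. This gives $v[j] \leq u'[j] + 1$. As $u'$ and $v$ are not related, $u'[i] > v[i] + 1 \geq u[i]$.
\end{proof}

\subsection{Reading a computation}

Set terms cannot count, so one position of a row may be represented by many points, and these need not be discretely ordered. The following notion deals with this.

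Let $Z \subseteq \R^n$ carry a labelling $\lambda$ such that points with different labels have different first coordinates. We write $z < z'$ for $z[1] < z'[1]$, and ``between'' refers to this strict order. Two points of $Z$ are \emph{close} if their labels differ and every point of $Z$ between them has one of these two labels. A \emph{run} is a finite or infinite sequence $z_0,z_1,\dots$ in which consecutive points are close and any three consecutive labels are distinct.

\begin{lemma} \label{Lem:Runs}
Every run is increasing or decreasing. Two runs with the same first point and the same direction have the same labels, as far as both are defined.
\end{lemma}

\begin{proof}
In a run, $z_{j+1}$ is not between $z_{j-1}$ and $z_j$, and $z_{j-1}$ is not between $z_j$ and $z_{j+1}$. So $z_j$ is between the other two points, which proves the first claim.

Let $(z_j)$ and $(z'_j)$ be runs with $z_0 = z'_0$, say both increasing. We prove by induction on $j \geq 1$ that
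\[ z'_{j-1} < z_j, \qquad z_{j-1} < z'_j, \qquad \lambda(z_j) = \lambda(z'_j). \]
The inequalities are clear for $j = 1$. For $j > 1$ we have $z'_{j-2} < z_{j-1} < z_j$, and the label of $z_j$ differs from those of the close points $z'_{j-2}$ and $z'_{j-1}$. Hence $z'_{j-1} < z_j$, and the second inequality is symmetric. Suppose that $\lambda(z_j) \neq \lambda(z'_j)$, and say $z_j < z'_j$. Then $z_j$ lies between $z'_{j-1}$ and $z'_j$ and has a third label, which is impossible.
\end{proof}

Take a variable $A_\theta$ for each tile $\theta$ of $\mathcal{M}$, and variables $B_\gamma$ and $C_\gamma$ for each $\gamma \in \Gamma$. For $\gamma \in \Gamma$ and a set $\Phi$ of tiles, we define the terms
\[ \Out_\gamma = \bigcup_{\out(\theta) = \gamma} A_\theta, \qquad
\In_\gamma = \bigcup_{\inp(\theta) = \gamma} A_\theta, \qquad
W_\Phi = \Big( Q_2 \cap \bigcap_{\theta \in \Phi} A_\theta^T \Big) \setminus \bigcup_{\theta \notin \Phi} A_\theta^T . \]
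So $W_\Phi$ consists of the points of $Q_2$ which see exactly the tiles in $\Phi$. Our remaining conditions are these.
\begin{enumerate}[({P}1)]
\setcounter{enumi}{2}
\item $A_\theta \subseteq Q_1$, $B_\gamma \subseteq Q_2$ and $C_\gamma \subseteq Q_3$.
\item If $(X,Y)$ is one of $(\Out,B)$, $(B,C)$ and $(C,\In)$, then
\[ X_\gamma \subseteq Y_\gamma^T, \qquad Y_\gamma \subseteq X_\gamma^T, \qquad X_\gamma \cap Y_\beta^T = \emptyset \quad \text{for } \beta \neq \gamma. \]
\item $A_\theta \subseteq W_{\{\theta\}}^T$.
\item $A_\theta \subseteq \bigcup_{\theta \to \psi} W_{\{\theta,\psi\}}^T$ unless $\theta$ is a right end, and $A_\theta \subseteq \bigcup_{\psi \to \theta} W_{\{\theta,\psi\}}^T$ unless $\theta$ is a left end.
\end{enumerate}

\begin{proposition} \label{Prop:Soundness}
Let $V \subseteq \R^n$. Suppose that $Q_i \subseteq e_i + [0,1]^n$ for $i = 1,2,3$, that {\rm (P3)--(P6)} hold at all points of $V$, and that $A_{\theta_{\mathrm s}} \neq \emptyset$. Then $\mathcal{M}$ does not reject.
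\end{proposition}

\begin{proof}
Let $u \in A_\theta$ and $u' \in A_\psi$ with $\theta \neq \psi$. By (P5), they are related to points $w \in W_{\{\theta\}}$ and $w' \in W_{\{\psi\}}$, respectively. Lemma~\ref{Lem:Edges} applies to these four points, and so $u[1] \neq u'[1]$. In particular, every point of $A = \bigcup_\theta A_\theta$ has a unique tile. We may thus speak of close points and runs in three labelled sets: in $A$ labelled by tiles, and in $\Out = \bigcup_\gamma \Out_\gamma$ and $\In = \bigcup_\gamma \In_\gamma$ labelled by $\gamma$.

\smallskip\noindent
\emph{Step 1: moving along a row.} Let $\theta \neq \psi$, and let $u \in A_\theta$ and $u' \in A_\psi$ be related to the same $w \in W_{\{\theta,\psi\}}$. We claim that $u$ and $u'$ are close in $A$. Let $z \in A_\chi$ with $\chi \notin \{\theta,\psi\}$, and choose $w' \in W_{\{\chi\}}$ related to $z$. Then $z$ is not related to $w$, and $w'$ is related neither to $u$ nor to $u'$. Two applications of Lemma~\ref{Lem:Edges} give
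\[ z < u \iff w'[2] < w[2] \iff z < u'. \]
So $z$ is not between $u$ and $u'$, and the claim holds.

Call a sequence in $A$ a \emph{chain} if consecutive points are close in $A$ and their tiles are related by $\to$. By (P6) and the claim, a chain can be extended forwards unless it stops at a right end, and backwards unless it starts at a left end. Any three consecutive tiles of a chain have distinct residues. Therefore a chain of non-final tiles is a run in $\Out$, and a chain of non-initial tiles is a run in $\In$.

Call a row \emph{realized} if it is the sequence of tiles of a chain. Starting from a point of $A_{\theta_{\mathrm s}}$, we obtain a realized initial row.

\smallskip\noindent
\emph{Step 2: going around the three cubes.} Write $u \leadsto v$ if for some $\gamma$ we have $u \in \Out_\gamma$, $v \in \In_\gamma$, and $u \, T \, b \, T \, c \, T \, v$ for some $b \in B_\gamma$ and $c \in C_\gamma$. By (P4), for every $u \in \Out$ there is $v$ with $u \leadsto v$, and for every $v \in \In$ there is $u$ with $u \leadsto v$.

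Suppose that also $u' \leadsto v'$, through $b'$ and $c'$, with a label different from $\gamma$. By (P4), Lemma~\ref{Lem:Edges} applies with $(i,j) = (1,2)$, $(2,3)$ and $(3,1)$. It gives
\begin{equation} \label{Eq:Monotone}
u < u' \iff b[2] < b'[2] \iff c[3] < c'[3] \iff v < v'.
\end{equation}
If $u$ and $u'$ are close in $\Out$, then $v$ and $v'$ are close in $\In$. Indeed, let $v'' \in \In$ have a third label and lie between $v$ and $v'$. Choose $u''$ with $u'' \leadsto v''$. By \eqref{Eq:Monotone}, $u''$ lies between $u$ and $u'$, a contradiction. Hence $\leadsto$ takes runs in $\Out$ to runs in $\In$ with the same labels.

\smallskip\noindent
\emph{Step 3: the next row.} Let a non-final row $R$ be realized by $u_0,u_1,\dots$, and choose $v_j$ with $u_j \leadsto v_j$. Then $v_0,v_1,\dots$ is a run in $\In$ with the labels $\out(R)$. It has at least three points. The tile of $v_1$ is not initial, has residue $1$, and is neither a left nor a right end. By Step~1, there is a chain $v'_0,v'_1,v'_2,\dots$ with $v'_1 = v_1$ which is infinite or stops at a right end. It is also a run in $\In$.

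By Lemma~\ref{Lem:Runs}, $v_0$ and $v_2$ lie on opposite sides of $v_1$, and so do $v'_0$ and $v'_2$. The labels of $v'_0$ and $v_2$ have the residues $0$ and $2$. By the same lemma, these two points also lie on opposite sides of $v_1$. Hence the runs $(v_1,v_0)$ and $(v_1,v'_0)$ have the same direction, and so have $(v_1,v_2,\dots)$ and $(v_1,v'_2,\dots)$. It follows that $v_j$ and $v'_j$ have the same label in $\In$ whenever both are defined.

Each of the two sequences stops exactly when it reaches the letter $\rend$, so they have the same length. The label of $v'_0$ is $(\lend,0)$. Thus the tiles of $v'_0,v'_1,\dots$ form a realized row $R'$ with $\inp(R') = \out(R)$. Now Lemma~\ref{Lem:Rows}(b) applies to the set of realized rows.
\end{proof}

\subsection{The main theorem}

\begin{theorem} \label{Thm:Main}
Let $n \geq 3$. From a machine $\mathcal{M}$ one can compute an identity with the following properties.
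\begin{enumerate}[\rm (a)]
\item If $\mathcal{M}$ rejects, the identity is valid in every $n$-attribute system.
\item If $\mathcal{M}$ accepts, the identity fails in a finite $n$-attribute system with rational values and with all thresholds equal to $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $s$ be the error term of (P1)--(P6), and put
\[ t = \Big( A_{\theta_{\mathrm s}}^T \cap Q_1^T \cap Q_2^T \cap Q_3^T \cap \bigcap_{g \in G} M_g^{(4)} \Big) \setminus s^{(5)} . \]
The required identity is $\hat t = 0$, as in the proof of Lemma~\ref{Lem:Translation}.

(a) Suppose that a point $o$ belongs to the value of $t$ in some $V \subseteq \R^n$. All conditions hold at the points of $\{o\}^{(5)}$, so Lemma~\ref{Lem:Cubes} applies. By its part (a), they hold at all points of $V_4$.

Replace each of the sets $Q_i$, $A_\theta$, $B_\gamma$ and $C_\gamma$ by its intersection with $V_3$. By (P3) and Lemma~\ref{Lem:Cubes}(b), the new sets are included in $V_2$. Every point related to a point of $V_2$ lies in $V_3$, so the upper approximations of these sets do not change within $V_2$. It follows that $W_\Phi$ is replaced by $W_\Phi \cap V_3$, and that its upper approximation does not change within $V_2$ either. The left sides of (P3)--(P6) are now included in $V_2$. Hence these conditions hold at all points of $V$. The set $A_{\theta_{\mathrm s}}$ is still nonempty. After applying the isometry of Lemma~\ref{Lem:Cubes}(c), we conclude from Proposition~\ref{Prop:Soundness} that $\mathcal{M}$ does not reject.

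(b) Take the rows of Lemma~\ref{Lem:Rows}(a), and let $\ell$ be their common length. Write them one after another as $\theta(0),\dots,\theta(L-1)$. Then $\out(\theta(k))$ is defined exactly for $k < L - \ell$, $\inp(\theta(k))$ is defined exactly for $k \geq \ell$, and
\[ \out(\theta(k)) = \inp(\theta(k+\ell)) \qquad \text{for } k < L - \ell. \]
Put $\pi_i(x,y,z) = c_i + \frac12 \one + \frac{1}{20L}(x e_1 + y e_2 + z e_3)$, and for $0 \leq k < L$ define
\begin{align*}
p_k &= \pi_1(k,k,k), & b_k &= \pi_2(k,k,k+\ell), \\
w_k &= \pi_2(k+1,k,0), & q_k &= \pi_3(k+\ell,k,k+\ell).
\end{align*}
Applying \eqref{Eq:Adjacent}, translated by $3 \cdot \one$, we get
\begin{align*}
p_h \, T \, b_k &\iff h = k, & b_h \, T \, q_k &\iff h = k, \\
p_h \, T \, q_k &\iff h = k + \ell, & p_h \, T \, w_k &\iff h \in \{k,k+1\}.
\end{align*}
Let $Q_1$ consist of all $p_k$, let $Q_2$ consist of all $b_k$ and $w_k$, and let $Q_3$ consist of all $q_k$. Put
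\[ A_\theta = \{p_k \mid \theta(k) = \theta\}, \quad B_\gamma = \{b_k \mid \out(\theta(k)) = \gamma\}, \quad C_\gamma = \{q_k \mid \out(\theta(k)) = \gamma\}. \]
Then (P3) and (P4) hold. Moreover $b_k \in W_{\{\theta(k)\}}$, and $w_k \in W_{\{\theta(k),\theta(k+1)\}}$ for $k < L-1$. This gives (P5) and (P6).

For $g \in G$, let $m_g = 4 \cdot \one + 0.51(g - 7.5 \cdot \one)$ and $M_g = \{m_g\}$. Condition (P1) holds because $2 \cdot 0.51 > 1$. The point $m_g$ is at distance at most $0.075$ from $\frac12 g + \frac14 \one$. For each $c \in N(c_i)$, there is $g \in G_c$ such that $\frac12 g + \frac14 \one$ is at distance at most $0.75$ from $c_i + \frac12 \one$. The latter point is at distance at most $0.1$ from every point of $Q_i$. Since $0.075 + 0.75 + 0.1 < 1$, (P2) holds.

Let $V$ consist of $Q_1 \cup Q_2 \cup Q_3$, all points $m_g$, and the set $\{1,\dots,7\}^n$. The point $o = 4 \cdot \one$ is related to all points of the sets $Q_i$. Each $m_g$ is related to a point of $\{1,\dots,7\}^n$, so $o \in M_g^{(4)}$. As $s = \emptyset$, the point $o$ belongs to $t$. Hence $\hat t = 0$ fails in the system whose objects are the points of $V$ and whose attributes are the coordinates.
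\end{proof}

\begin{corollary} \label{Cor:Classification}
Let $n \geq 1$, and let $\mathcal{K}$ be the class of all $n$-attribute systems or the class of the finite ones. The identities valid in $\mathcal{K}$ are decidable if and only if $n \leq 2$. The quasi-identities valid in $\mathcal{K}$ are decidable if and only if $n = 1$.
\end{corollary}

\begin{proof}
For $n \geq 3$, a decision procedure for the identities would separate the accepting machines from the rejecting ones, by Theorem~\ref{Thm:Main}. Every identity is a quasi-identity. The remaining cases are Proposition~\ref{Prop:One} and Theorems \ref{Thm:TwoDecidable} and~\ref{Thm:TwoUndecidable}.
\end{proof}

\begin{corollary} \label{Cor:NoAxioms}
Let $n \geq 3$. The identities valid in all finite $n$-attribute systems are not recursively enumerable. In particular, they have no decidable set of axioms. Moreover, one of them fails in an infinite $n$-attribute system.
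\end{corollary}

\begin{proof}
By Lemmas \ref{Lem:Translation} and~\ref{Lem:Orders}, the identities which fail in some finite $n$-attribute system can be enumerated by searching for finite models. If the other identities could be enumerated too, they would be decidable, contrary to Corollary~\ref{Cor:Classification}. By the same lemmas and the completeness theorem of first-order logic, the identities valid in all $n$-attribute systems are recursively enumerable. So the two sets of identities differ.
\end{proof}

\section*{Some concluding remarks}

The rough sets of an equivalence and a compatible tolerance have a simple theory as long as the two relations are arbitrary. Conditions (R1)--(R5) describe it, and every failure of a quasi-identity can be seen in a finite table of numbers. For tolerances based on agreement of values, the theory stays decidable when the number of attributes is fixed (Remark~\ref{Rem:Symbolic}). For tolerances based on thresholds, three attributes suffice to rule out every effective sound and complete calculus for finite tables.

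The identities of Theorem~\ref{Thm:Main} can be written with $\vee$, $^*$, $^+$ and $0$ only, so the result does not depend on the more complicated meet of $\RS(E,T)$. The proof also applies to the single space $\R^n$. Let $Y$ be a new variable, replace every subterm $X^T$ of a set term by $(X \cap Y)^T$, and intersect the result with $Y$. The new term is satisfiable in $\R^n$ if and only if the old one is satisfiable in a subset of $\R^n$. Hence for $n \geq 3$, the modal logic of the relation ``distance at most $1$'' on $\R^n$ with the maximum norm is undecidable.

We have not determined the computational complexity of the decidable cases, and we have not given explicit axioms for one or two attributes.

\end{document}
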